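# The Structured Survival Bandit Problem: When Can Exploration Pay for Itself?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the survival bandit problem of Riou, Honda and Sugiyama, an agent adds its rewards to a finite budget and is stopped when the budget runs out. Their policies divide the budget among the arms in advance, which guarantees little when the arms are numerous. The usual remedy in bandit theory is a structural assumption such as linearity. We show that this remedy fails, already for rewards in $\{-1,1\}$. In a linear bandit with an intercept and any $K$ unit-norm arms, in every dimension and for every budget, the largest fraction of the oracle's reward that can be guaranteed is exactly $1/K$. Playing one random arm forever attains it. The same holds for combinatorial and concave bandits. For linear and quadratic logistic bandits on a ball, we find the minimax reward up to constants, and its loss relative to the oracle is the curse of dimensionality of a blind search. Finally, for smooth models parametrized by their best arm, we give a necessary and sufficient condition for learning to beat guessing by a polynomial factor. Quadratic rewards lie exactly on the threshold.

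## 1 Introduction

Consider a trial that must select one of $K$ doses of a medicine. Each patient is either helped (reward $+1$) or harmed (reward $-1$), and the trial is closed once harms exceed benefits by a budget $B$. This is the survival bandit problem (S-MAB), posed by Perotto et al. (2019) and formalized by Riou, Honda and Sugiyama (2024). The latter introduced the EXPLOIT framework, which gives each arm a fixed share of the budget, and proved that its probability of ruin is Pareto-optimal.

Their arms are unrelated, whereas doses are not. If the response is a parabola, then three numbers describe all $K$ arms, and it seems wasteful to reserve only $B/K$ for the best one. The same objection applies to a firm choosing among exponentially many bundles of features. In the standard multi-armed bandit problem (MAB), such structure replaces the number of arms by the dimension. One expects the same in the S-MAB, since a growing budget should finance the experiments that improve the choice of arm.

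We prove three results on this question.

1. For linear bandits with unit-norm arms, combinatorial bandits and concave bandits, structure does not improve the worst-case guarantee at all. The optimal competitive ratio is exactly $K$. Matching an oracle takes exactly $K$ times its budget, and EXPLOIT attains this (Theorem 4).
2. Suppose that the best arm ranges over a $d$-dimensional set and has margin $\varepsilon\le1/B$. The oracle survives with probability of order $B\varepsilon$. In linear and quadratic logistic bandits, the best learner survives with probability of order $(B\varepsilon)^{1+d/2}$. One experiment followed by one guess attains this order (Theorem 6).
3. In a general smooth model, a polynomial loss is unavoidable. An explicit ratio $\rho^*\ge1$ between information and cost decides whether learning improves on the exponent of guessing. It does so if and only if $\rho^*>1$ (Theorem 7).

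## 2 Review of the Literature

The closest work is Riou et al. (2024). Their lower bound uses instances in which the arms vary separately, and a structured class need not contain such instances. The budget splitting in Theorem 4 is their idea. Manome et al. (2023) and Veroutis and Godin (2024) study policies for unrelated arms experimentally. Henkes et al. (2026) choose a capital buffer from historical data, with no choice of arms. We know of no earlier optimality result for the S-MAB with structured arms.

Bandits with knapsacks (Badanidiyuru et al., 2018) have a linear version whose guarantees depend on the dimension (Agrawal and Devanur, 2016), but there the budget grows with the horizon. Replenishable budgets (Kumar and Kleinberg, 2022) and conservative linear bandits (Kazerouni et al., 2017) rely on a known safe arm.

Without ruin, linear bandits in dimension $n$ have regret $\tilde O(n\sqrt t)$ with high probability (Dani et al., 2008; Abbasi-Yadkori et al., 2011). This gives survival once $B\varepsilon$ exceeds $n^2$, up to logarithms, and gives nothing for thinner margins. The lower bounds of Rusmevichientong and Tsitsiklis (2010), Shamir (2013) and Keskin and Zeevi (2014) use the fact that information costs regret near a smooth optimum. They need this only up to a constant. Here the constant enters the exponent, as it does for a random walk and a square-root boundary (Breiman, 1967).

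Several of our tools are classical. Summing maximized likelihoods goes back to Shtarkov (1987), and summing their $L^q$ norms to Sibson (1969). Comparing the cost of an arm with its information is in the spirit of Russo and Van Roy (2016). The new ingredient is that these norms, multiplied by the budget, yield supermartingales, because the budget bounds the curvature of the log-likelihood from below.

## 3 Problem Setup and Definitions

An instance $F$ assigns to each arm $a$ a mean $\mu(a)=\tanh\eta(a)$. Pulling $a$ gives an independent reward $X$ with
$$P(X=\pm1)=\frac{e^{\pm\eta(a)}}{2\cosh\eta(a)}.$$
We call $\eta^*=\max_a\eta(a)$ the *margin*. A policy chooses arms from past observations. It may be randomized, and it may know the class of instances, the budget and the horizon.

### 3.1 Definition of the Ruin

The initial budget is an integer $B\ge1$. Let $B_t=B+X_1+\dots+X_t$, and let $\tau=\inf\{t:B_t=0\}$ be the time of ruin. For an integer $L>B$, let $\sigma_L$ be the first time that $B_t\in\{0,L\}$. Let $\mathcal E_L$ be the event that $L$ is reached before $0$.

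By the gambler's ruin formula, a fixed arm with parameter $\eta$ leads from budget $w$ to $L$ before $0$ with probability
$$\frac{1-e^{-2\eta w}}{1-e^{-2\eta L}},\tag{1}$$
read as $w/L$ when $\eta=0$. If $\eta^*\le\varepsilon$, the rewards of any policy can be coupled below i.i.d. rewards with parameter $\varepsilon$.

### 3.2 Definition of the Objective

Let $\mathrm{Rew}_T=\mathbb E[B_{\tau\wedge T}]-B$. As in Riou et al. (2024), the budget is fixed while $T\to\infty$. The *rate* of a sequence of policies $\pi=(\pi^T)_{T\ge1}$ is
$$R_F(\pi,B)=\liminf_{T\to\infty}\frac{\mathrm{Rew}_T(\pi^T)}{T}\ \ge 0 .$$
By the coupling, an oracle that knows $F$ always pulls the best arm. For $\eta^*>0$, its rate is
$$R_F^*(B)=(1-e^{-2\eta^*B})\tanh\eta^* .$$
The *minimax rate* of a class is $\mathrm{Val}=\sup_\pi\inf_FR_F(\pi,B)$.

The following lemma, proved in Appendix A, reduces rates to the events $\mathcal E_L$.

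**Lemma 1.** *Let $\varepsilon\ge0$, $\eta^*\le\varepsilon$ and $\varepsilon L\le1/4$. For every policy:*

*(i) $P(\sigma_L>4L^2j)\le2^{-j}$ for all integers $j\ge0$.*

*(ii) $\mathrm{Rew}_T/T\le2\varepsilon^2L\,P(\mathcal E_L)+o(1)$ as $T\to\infty$, uniformly over policies and over such instances.*

By Fatou's lemma, any probability measure $\nu$ on such instances of a class gives
$$\mathrm{Val}\le2\varepsilon^2L\,\sup_\pi\int P_F(\mathcal E_L)\,\nu(dF).\tag{2}$$

## 4 Strategy and Structure of the Paper

### 4.1 Strategy of the Paper

This subsection is informal, and no proof depends on it.

Let $\eta(x)=-|x-\theta|^2/2$ with $\theta$ unknown. Suppose that the agent has budget $W$, and that its posterior has mode $v$ and precision $I$. If it plays $v$ forever, its chance of reaching a distant level is proportional to
$$W\times(\text{posterior density at }v).$$
Now let it try an arm at a small distance $D$ from $v$. This reduces the first factor by a fraction $D^2/(2W)$. It yields Fisher information $D^2$, which raises the second factor by a fraction $D^2/(2I)$. So the experiment is profitable only if $I<W$.

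However, the log-likelihood of a reward $X$ is $-X|x-\theta|^2/2$ plus a concave function of $\theta$. The precision is therefore at least the sum of the rewards, whichever arms were played. Apart from the initial budget, $I\ge W$. An agent that has earned enough to pay for an experiment already knows too much for the experiment to be worth its price.

### 4.2 Structure of the Paper

Section 5 turns this argument into a non-asymptotic inequality. Sections 6 and 7 apply it to finite and continuous sets of arms. Section 8 treats general smooth models. The main argument is in the text, and the remaining proofs are in the appendices.

## 5 Study of the Probability of Survival

In this section an arm is a pair $(x,\omega)\in\mathbb R^n\times[0,\infty)$, where $\omega$ is a known extra cost. For a fixed $\varepsilon\ge0$, let $P_\theta$ be the law under the instance
$$\eta_\theta(x,\omega)=\varepsilon-\omega-\tfrac12|x-\theta|^2,\qquad\theta\in\mathbb R^n.\tag{3}$$

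### 5.1 Main Result on the Probability of Survival

**Theorem 2.** *Let $L>B+8$ be an integer with $400n\varepsilon L<1$. For every policy, every $v\in\mathbb R^n$ and every finite measure $\nu$ on $\mathbb R^n$,*
$$\int e^{-(B+8)|\theta-v|^2/2}\,P_\theta(\mathcal E_L)\,\nu(d\theta)\ \le\ e^{102n\varepsilon L}\,\frac BL\,\sup_{u\in\mathbb R^n}\int e^{-L|\theta-u|^2/2}\,\nu(d\theta).$$

Take parameters that lie well within $B^{-1/2}$ of $v$ and are much more than $L^{-1/2}$ apart. The theorem says that their probabilities of reaching $L$ add up to at most about $B/L$. This is what the oracle obtains on a single one of them.

### 5.2 Proof of Theorem 2

The next lemma is the rigorous form of the comparison in Section 4.1. It is proved in Appendix B.

**Lemma 3.** *Let $W\ge1$, $W+8\le I<L$, $0\le\varepsilon\le1/100$ and $0<\lambda\le1/(4L)$. Let $X\in\{-1,1\}$ satisfy $P(X=-1)/P(X=1)=e^y$, and let $0\le D^2\le y+2\varepsilon$. With $Z=X-\mathbb EX$ and $J=I+Z$,*
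$$\mathbb E\Big[(W+X)\exp\Big(\frac{Z^2D^2}{2J}-\lambda Z\Big)\Big]\le W+2\varepsilon-\frac\lambda{25}.$$

*Proof of Theorem 2.* By conditioning on its random seed, we may assume that the policy is deterministic. Fix $\lambda$ with $100n\varepsilon<\lambda\le1/(4L)$.

**An auxiliary process.** We run the policy under a new law $\hat P$, together with a height $A_t$, a centre $v_t$ and a precision $I_t$. Initially $(A_0,v_0,I_0)=(1,v,B+8)$.

When the policy selects $(x,\omega)$, draw $X_{t+1}$ from the instance $\theta=v_t$, and let $m$ be its mean. Put
$$Z=X_{t+1}-m,\qquad J=I_t+Z,\qquad D=|x-v_t|,\qquad u=v_t+\frac ZJ(x-v_t).$$
Then set
$$I_{t+1}=J+\varepsilon,\qquad A_{t+1}=A_t\,e^{Z^2D^2/(2J)}\Big(1+\frac\varepsilon J\Big)^{n/2},\qquad v_{t+1}\sim\mathcal N\Big(u,\Big(\frac1J-\frac1{I_{t+1}}\Big)\mathrm{Id}\Big).$$
Stop at the first time $\zeta$ at which $B_t=0$ or $I_t\ge L$. Since $m\le\varepsilon$, the difference $I_t-B_t$ never decreases. Hence, for $t\le\zeta$,
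$$B_t+8\le I_t<L+3.\tag{4}$$
In particular, $J\ge B_t+6$ at each step, and the budget has not reached $L$ by time $\zeta$.

**An envelope for the likelihood.** Let $N_t(\theta)=A_te^{-I_t|\theta-v_t|^2/2}$. Convexity of $\log\cosh$ gives
$$\frac{P_\theta(X_{t+1})}{P_{v_t}(X_{t+1})}\le e^{Z(\eta_\theta-\eta_{v_t})}=\exp\Big(Z\langle\theta-v_t,x-v_t\rangle-\frac Z2|\theta-v_t|^2\Big).$$
Completing the square and then convolving Gaussians, we obtain
$$N_t(\theta)\frac{P_\theta(X_{t+1})}{P_{v_t}(X_{t+1})}\le A_te^{Z^2D^2/(2J)}e^{-J|\theta-u|^2/2}=\hat{\mathbb E}\big[N_{t+1}(\theta)\mid\text{past},X_{t+1}\big].$$

Let $M_t(\theta)=P_\theta(\mathcal E_L\mid X_1,\dots,X_t)$, which is a $P_\theta$-martingale. The last display shows that $N_t(\theta)M_t(\theta)$, stopped at $\zeta$, is a $\hat P$-submartingale. By (1) and the coupling, $M_t(\theta)\le e^{2\varepsilon L}B_t/L$ for $t\le\zeta$. Therefore
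$$e^{-(B+8)|\theta-v|^2/2}P_\theta(\mathcal E_L)\le\frac{e^{2\varepsilon L}}L\,\hat{\mathbb E}\big[B_{t\wedge\zeta}N_{t\wedge\zeta}(\theta)\big].\tag{5}$$

**The budget times the height.** Let $\Phi_t=A_tB_te^{-\lambda I_t}$. For $t<\zeta$, Lemma 3 applies with $W=B_t$ and $y=-2\eta_{v_t}=D^2+2\omega-2\varepsilon$. Also $(1+\varepsilon/J)^{n/2}\le e^{n\varepsilon/(2B_t)}$. Thus
$$\hat{\mathbb E}[\Phi_{t+1}\mid\text{past}]\le\Phi_t\exp\Big(\frac{n\varepsilon/2+2\varepsilon-\lambda/25}{B_t}\Big)\le\Phi_t\,e^{-\lambda/(100L)}.$$
Together with (4), this gives
$$\hat{\mathbb E}[A_\zeta B_\zeta;\,\zeta\le t]\le Be^{\lambda L},\qquad\hat{\mathbb E}[A_tB_t;\,\zeta>t]\le Be^{\lambda L}e^{-\lambda t/(100L)}.$$

Now integrate (5) against $\nu$. The contribution of $\{\zeta>t\}$ vanishes as $t\to\infty$, because $\nu$ is finite. On $\{\zeta\le t\}$, either $B_\zeta=0$, or $I_\zeta\ge L$ and
$$\int N_\zeta\,d\nu\le A_\zeta\sup_u\int e^{-L|\theta-u|^2/2}\,\nu(d\theta).$$
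Letting $t\to\infty$ and then $\lambda\downarrow100n\varepsilon$ proves the theorem. ∎

## 6 The EXPLOIT Framework in Structured Bandits

Let the arms be distinct points $x_1,\dots,x_K\in\mathbb R^n$.

**Definition.** A class $\mathcal F$ *contains the peaks* if there is a constant $C$ such that, for every small $h>0$ and every $k$, some instance $F^{k,h}\in\mathcal F$ satisfies
$$\mu(x_k)>0\qquad\text{and}\qquad\Big|\mu(x_j)+\frac h2|x_j-x_k|^2\Big|\le Ch^2\quad\text{for all }j.$$

The following classes qualify, since each contains the functions $\mu(x)=h^2-\frac h2|x-x_k|^2$.

- **Linear bandits** $\mu(x)=\theta_0+\langle\theta,x\rangle$ with unit-norm arms. On the sphere, $|x-x_k|^2=2-2\langle x,x_k\rangle$.
- **Combinatorial bandits**, that is, the same model on any subset of $\{0,1\}^n$. Again $|x-x_k|^2$ is affine in $x$. If all arms have the same number of ones, as spanning trees and perfect matchings do, no intercept is needed.
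- **Concave quadratic functions** on any finite set, and hence concave functions.

Composing these models with a smooth link $f$ such that $f(0)=0<f'(0)$ preserves the property. This includes the logistic and probit links.

Let $\mathcal F_k$ be the set of instances in $\mathcal F$ in which $x_k$ is a best arm and has a positive mean.

**Theorem 4.** *Suppose that $\mathcal F$ contains the peaks, and fix any budget $B$.*

*(i) Let $\alpha_1,\dots,\alpha_K\ge0$. Some $\pi$ satisfies $R_F(\pi,B)\ge\alpha_kR^*_F(B)$ for all $k$ and all $F\in\mathcal F_k$ if and only if $\sum_k\alpha_k\le1$.*

*(ii) Let $b_1,\dots,b_K\ge0$ be integers. Some $\pi$ satisfies $R_F(\pi,B)\ge R_F^*(b_k)$ for all $k$ and all $F\in\mathcal F_k$ if and only if $\sum_kb_k\le B$.*

The proof is in Appendix C. Part (i) is attained by playing one random arm forever. Part (ii) is attained by giving arm $k$ the share $b_k$, as EXPLOIT does. Neither policy uses the structure.

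**Corollary 5.** *If $\mathcal F$ contains the peaks, then for every $B$,*
$$\sup_\pi\ \inf_{F\in\mathcal F:\ \eta^*>0}\ \frac{R_F(\pi,B)}{R_F^*(B)}=\frac1K.$$
*The smallest budget with which a learner matches, on all of $\mathcal F$, an oracle with budget $B$ is $KB$.*

For example, a linear bandit on $\{0,1\}^n$ has $n+1$ parameters, yet its competitive ratio is exactly $2^n$.

**Remark.** Small gaps are needed only for the exact constant. Take unit-norm arms and the $K$ instances $\eta(x)=\varepsilon-|x-x_k|^2/2$, whose gaps are fixed. Apply Theorem 2 and Lemma 1 with $v=0$, $L=\lceil\varepsilon^{-1/2}\rceil$ and $\varepsilon\to0$. The guaranteed fraction is then at most $e^{(B+8)/2}/K$, in every dimension.

## 7 A Minimax Optimal Policy for a Continuum of Arms

Let the arms form the unit ball of $\mathbb R^n$, and let $0<\varepsilon\le1$. We consider two classes with margin $\varepsilon$, and write $d$ for the dimension of the parameter set.

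- **Quadratic:** $\eta_\theta(x)=\varepsilon-|x-\theta|^2/2$ with $|\theta|\le1$. Here $d=n$.
- **Linear with a unit operating cost:** $\eta_\theta(x)=\langle\theta,x\rangle-1$ with $|\theta|=1+\varepsilon$ and $n\ge2$. Here $d=n-1$.

In both classes, $\eta_\theta(e_i)-\eta_\theta(-e_i)=2\theta_i$. This suggests the following policy, which uses neither $\varepsilon$ nor $T$.

> **ESTIMATE-AND-GUESS**
>
> 1. Pull each arm $\pm e_i$ exactly $\lfloor B/(4n)\rfloor$ times. Clip the empirical means to $[-\tanh3,\tanh3]$, apply $\tanh^{-1}$, and form $\hat\theta$ from the identity above. If $B<4n$, set $\hat\theta=0$.
> 2. Draw $\tilde\theta$ uniformly from the ball of radius $2r$ around $\hat\theta$, where $r=r_n/\sqrt B$ and $r_n$ is a large constant.
> 3. Play one arm forever. In the quadratic class it is the projection of $\tilde\theta$ on the unit ball. In the linear class it is $\tilde\theta/|\tilde\theta|$.

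**Theorem 6.** *There are $c,C>0$, depending only on $n$, such that in both classes, for all $B\ge1$ and $0<\varepsilon\le1$,*
$$c\,\varepsilon\min(1,B\varepsilon)^{1+d/2}\ \le\ \mathrm{Val}\ \le\ C\,\varepsilon\min(1,B\varepsilon)^{1+d/2}.$$
*ESTIMATE-AND-GUESS attains the lower bound.*

The proof is in Appendix D. The oracle's rate is of order $\varepsilon\min(1,B\varepsilon)$, so for thin margins the learner loses a factor $(B\varepsilon)^{-d/2}$. The optimal policy ignores every observation after round $B/2$. All later observations together are worth at most a constant factor.

## 8 Extension to the Case of Non-Quadratic Rewards

The cancellation in Section 4.1 is exact, so it is natural to ask what happens when the model is perturbed.

Let the arms form a compact set $\mathcal X\subset\mathbb R^n$, and let $\Theta$ be a closed ball in its interior. Consider the class
$$\eta_\theta(x)=\varepsilon-g(x,\theta),\qquad\theta\in\Theta.$$
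Here $g$ is a known smooth function on $\mathbb R^n\times\mathbb R^n$. We assume that $g(\theta,\theta)=0$ and $g(x,\theta)\ge c|x-\theta|^2$ on $\mathcal X^2$, for some $c>0$. All derivatives below are taken in $\theta$. Put $H(\theta)=\nabla^2g(x,\theta)|_{x=\theta}$, and define
$$\rho(\theta)=\sup_{x\ne\theta}\frac{\nabla g(x,\theta)^\top H(\theta)^{-1}\nabla g(x,\theta)}{\sinh\big(2g(x,\theta)\big)},\qquad\rho^*=\min_{\theta\in\Theta}\rho(\theta).$$

At $\varepsilon=0$, the ratio is the Fisher information of arm $x$, normalized by $H$, divided by twice its expected loss. Taylor's formula gives
$$g=\tfrac12(x-\theta)^\top H(x-\theta)+O(|x-\theta|^3),\qquad\nabla g=H(\theta-x)+O(|x-\theta|^2).$$
So the ratio extends continuously to $x=\theta$ with value $1$. Hence $\rho$ is continuous and $\rho^*\ge1$.

**Theorem 7.** *Fix $B$ and let $\varepsilon\to0$.*

*(i) For some $c>0$,*
$$c\,\varepsilon^{2+n/2}\ \le\ \mathrm{Val}\ \le\ \varepsilon^{2+n/(2\rho^*)-o(1)}.$$
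*The lower bound is attained by playing a uniformly random arm forever.*

*(ii) If $\rho^*>1$, there is $\delta>0$ such that $\mathrm{Val}\ge\varepsilon^{2+n/2-\delta}$ for all small $\varepsilon$.*

*In particular, guessing has the optimal exponent if and only if $\rho^*=1$.*

The proofs are in Appendices E and F. The oracle's rate is of order $\varepsilon^2$, so every such model has a polynomial loss.

As an example, take $g=\frac12|x-\theta|^2+a|x-\theta|^4$ with $|a|$ small. Then $\rho^*=1$ for $a\le0$ and $\rho^*>1$ for $a>0$. An arbitrarily small positive quartic term makes exploration profitable at every scale of the budget.

## 9 Conclusion

In the S-MAB, the standard structural assumptions leave the competitive ratio equal to the number of arms, and static budget splitting remains optimal. The hard instances have margins below $1/B$, where even the oracle usually fails. For smooth models, $\rho^*$ determines whether exploration can be financed from profits.

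We worked with rewards in $\{-1,1\}$. The impossibility results pass to every larger class that contains these instances, but we have not treated Gaussian noise. Also open are the exact exponent when $\rho^*>1$, the dependence on $n$ in Theorem 6, and the competitive ratio for the vertices of an arbitrary polytope.

## Appendix A. Proof of Lemma 1

(i) Before $\sigma_L$, the process $(L-B_t)^2$ has conditional mean increments $1-2(L-B_t)\mu\ge1/2$. It stays in $[0,L^2]$. From any history, the expected remaining time is therefore at most $2L^2$. Apply Markov's inequality to successive blocks of $4L^2$ rounds.

(ii) Let $s_t$ be the probability that the walk with parameter $\varepsilon$, started from $L$, survives $t$ rounds. Then $s_t\to1-e^{-2\varepsilon L}\le2\varepsilon L$. The coupling gives
$$P(\tau>2t)\le P(\sigma_L>t)+P(\mathcal E_L)s_t.$$
Moreover, $\mathrm{Rew}_T\le\varepsilon\,\mathbb E[\tau\wedge T]\le\varepsilon\big(2t+TP(\tau>2t)\big)$. Take $t=\lfloor\sqrt T\rfloor$ and use (i). ∎

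## Appendix B. Proof of Lemma 3

Let $p=P(X=1)=1/(1+e^y)$ and $q=1-p$. Then $Z\in\{2q,-2p\}$, $\mathbb EZ^2=4pq$, and
$$m:=\mathbb EX=-\tanh(y/2)=-2pq\sinh y\le\varepsilon.$$
Put $G=Z^2D^2/2$ and $Y=(W+X)e^{G/J}$. We have $G\le2y+1$, $J\ge7$ and $0\le W+X\le J-7$. The inequalities $e^s-1\le se^s$ and $1-7/J\le e^{-7/J}$ give
$$0\le Y-(W+X)\le G\,e^{(G-7)/J}.\tag{6}$$

**First case: $y>3$.** Since $pq\le e^{-y}$, (6) gives
$$\mathbb EY\le W-\tanh\tfrac32+2(y+1)e^{-y+2(y-3)/7}\le W-0.9+8e^{-3}\le W-\tfrac12.$$
Here $Z\ge-2p\ge-1/10$, so $e^{-\lambda Z}\le1+\lambda/5$. As $\lambda W\le1/4$, we get $\mathbb E[Ye^{-\lambda Z}]\le W-9/20$, which suffices.

**Second case: $y\le3$.** Now $G\le7$, so (6) gives $Y\le W+X+G<L$ and
$$\mathbb EY\le W+m+2pq(y+2\varepsilon)\le W+2\varepsilon.$$
The last step uses $y\le\sinh y$ if $y\ge0$, and $m\le\varepsilon$ if $y<0$.

Let $Y_\pm$ be the value of $Y$ at $X=\pm1$. Then $Y_+\ge W+1$. For $y\ge0$ we have $p^2y\le y/(2+y)^2\le1/8$, so in all cases
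$$Y_-\le W-1+2p^2(y+2\varepsilon)\le W.$$
Hence $\mathbb E[YZ]=2pq(Y_+-Y_-)\ge2pq$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\mathbb E[Ye^{-\lambda Z}]\le W+2\varepsilon-2pq\lambda+4pq\lambda^2L\le W+2\varepsilon-pq\lambda.$$
Finally, $pq\ge1/25$ for $|y|\le3$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Necessity

Let $h\to0$ and $L=\lceil h^{-11/10}\rceil$. All estimates below are uniform over policies. Write $P_k$ for the law under $F^{k,h}$, and $Q_k$ for the law under $\eta(x_j)=-h|x_j-x_k|^2/2$.

The law $Q_k$ is an instance of (3), with $\varepsilon=0$, arms $(\sqrt h\,x_j,0)$ and $\theta=\sqrt h\,x_k$. Apply Theorem 2 with $v=0$ and the counting measure on these $K$ parameters. The weights on the left tend to $1$. If $\Delta=\min_{j\ne k}|x_j-x_k|$, the supremum on the right is at most $1+Ke^{-Lh\Delta^2/8}$, which also tends to $1$. Thus
$$\sum_kQ_k(\mathcal E_L)\le(1+o(1))\frac BL.\tag{7}$$

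We now pass to $P_k$. Let $t_0=\lceil h^{-5/2}\rceil$. The margin $\varepsilon_k$ of $F^{k,h}$ is positive and $O(h^2)$, so Lemma 1 gives $P_k(\sigma_L>t_0)\le\exp(-ch^{-3/10})$.

The means under $P_k$ and $Q_k$ differ by $O(h^2)$. Hence $\log(dP_k/dQ_k)$ has increments $O(h^2)$, with conditional means $O(h^4)$ under $P_k$. By Azuma's inequality, its value at time $\sigma_L\wedge t_0$ exceeds $\sqrt h$ with $P_k$-probability at most $\exp(-ch^{-1/2})$. Consequently
$$P_k(\mathcal E_L)\le e^{\sqrt h}Q_k(\mathcal E_L)+o(1/L).$$
With (7) and Lemma 1(ii), this shows that every sequence of policies satisfies
$$\sum_k\frac{R_{F^{k,h}}(\pi,B)}{2\varepsilon_k^2}\le B+o(1).$$

For small $h$ we have $F^{k,h}\in\mathcal F_k$. For each fixed $b$, we also have $R^*_{F^{k,h}}(b)/(2\varepsilon_k^2)\to b$. So the guarantee in (i) forces $\sum_k\alpha_kB\le B$, and the guarantee in (ii) forces $\sum_kb_k\le B$.

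### C.2 Sufficiency

For (i), choose arm $k$ with probability at least $\alpha_k$ and play it forever.

For (ii), pull each arm $j$ in turn until it has a net loss of $b_j$ or has been pulled $\lceil\sqrt T\rceil$ times. Then commit to the empirically best arm among those that completed their pulls, if there is one.

Let $F\in\mathcal F_k$ and $b_k\ge1$. With probability at least $1-e^{-2\eta^*b_k}$, arm $k$ does not lose its share. On this event the budget stays positive during the first phase. By the law of large numbers, outside a further event of probability $o(1)$, the selected arm is a best arm and the budget is of order $\sqrt T$. Ruin after that has probability $o(1)$. The rate is therefore at least $R_F^*(b_k)$. ∎

## Appendix D. Proof of Theorem 6

**Upper bound.** The quadratic class has the form (3). So does the linear class, with $\varepsilon+\varepsilon^2/2\le2\varepsilon$ in place of $\varepsilon$, because
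$$\langle\theta,x\rangle-1=\frac{|\theta|^2-1}2-\frac{1-|x|^2}2-\frac{|x-\theta|^2}2.$$

Let $L=\lfloor1/(1000n\varepsilon)\rfloor$. If $L\le B+8$, then $B\varepsilon\ge c$ and the trivial bound $\mathrm{Val}\le\varepsilon$ suffices.

Otherwise, fix a parameter $v$, with $v=0$ in the quadratic class. Let $\nu$ be uniform on the parameters within $B^{-1/2}$ of $v$. On its support, the weight in Theorem 2 is at least $e^{-9/2}$. Every ball of radius $s$ has $\nu$-measure at most $C(s\sqrt B)^d$, so the supremum in Theorem 2 is at most $C(B/L)^{d/2}$. By (2),
$$\mathrm{Val}\le C\varepsilon^2L\,(B/L)^{1+d/2}\le C'\varepsilon(B\varepsilon)^{1+d/2}.$$

**Lower bound.** Step 1 of the policy leaves a budget of at least $B/2$. In both classes $|\eta_\theta|\le3$, so $\mathbb E|\hat\theta-\theta|^2\le C/B$. Choose $r_n$ such that $|\hat\theta-\theta|\le r$ with probability at least $1/2$. On this event, the ball in Step 2 contains the ball of radius $r$ around $\theta$. Put $r'=\min(r,\sqrt\varepsilon)$.

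In the quadratic class, the final arm has $\eta\ge\varepsilon/2$ whenever $|\tilde\theta-\theta|\le r'$.

In the linear class, suppose that $\tilde\theta=\theta+s\theta/|\theta|+w$, with $0\le s\le r/2$, $w\perp\theta$ and $|w|\le r'/2$. The angle between $\tilde\theta$ and $\theta$ is then at most $\sqrt\varepsilon/2$. So the final arm has $\eta\ge(1+\varepsilon)(1-\varepsilon/8)-1\ge\varepsilon/2$.

In each class, such an arm is chosen with probability at least $c(r'/r)^d\ge c'\min(1,B\varepsilon)^{d/2}$. It yields a rate of at least $(1-e^{-\varepsilon B/2})\tanh(\varepsilon/2)$. ∎

## Appendix E. Proof of Theorem 7(i)

A uniformly random arm has $g\le\varepsilon/2$ with probability at least $c\varepsilon^{n/2}$, and it then yields a rate of at least $c\varepsilon^2$. This proves the lower bound.

For the upper bound we use the inequality of Brascamp and Lieb (1976). If a probability density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succ0$, then every smooth $\varphi$ satisfies
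$$\mathrm{Var}(\varphi)\le\mathbb E\big[\nabla\varphi^\top(\nabla^2V)^{-1}\nabla\varphi\big].\tag{8}$$

Fix $\rho'>\rho^*$, $\delta\in(0,1/3)$, and an interior point $\theta_0$ of $\Theta$ with $\rho(\theta_0)<\rho'$. A linear change of coordinates preserves $\rho$, so we may assume $H(\theta_0)=\mathrm{Id}$. Set
$$q=\frac{\rho'}{\rho'-1},\qquad\kappa=\varepsilon^{\delta/2},\qquad L=\lfloor\kappa^2/\varepsilon\rfloor,\qquad\ell=\lceil\log^2\varepsilon\rceil.$$
Let $\nu$ be uniform on the ball $U$ of radius $\kappa^2$ around $\theta_0$. We prove that, for small $\varepsilon$ and uniformly over policies,
$$\int P_\theta(\mathcal E_L)\,\nu(d\theta)\le\frac CL(\kappa^4L)^{-n/(2\rho')}.\tag{9}$$
By (2), this gives $\mathrm{Val}\le C\varepsilon^{2+(1-3\delta)n/(2\rho')}$. The claim follows on letting $\delta\downarrow0$ and $\rho'\downarrow\rho^*$.

We may assume that the policy is deterministic. Let $x_s$ be its arms, and let $\bar B_t=\max_{s\le t}B_s$. Whenever $\bar B_t$ increases, append an independent observation with law $\mathcal N(\theta,\kappa^{-1}\mathrm{Id})$, which the policy ignores. Let $\Lambda_t(\theta)$ be $e^{-|\theta-\theta_0|^2/(2\kappa)}$ times the likelihood ratio of all observations with respect to $\theta_0$. Let $\zeta$ be the first time at which the following property fails:
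$$-\nabla^2\log\Lambda_t(\theta)\succeq(B_t+1)H(\theta)\quad\text{for all }\theta\in U.\tag{10}$$

### E.1 The Budget Bounds the Curvature

Fix a true parameter $\theta^*\in U$. We show that $P_{\theta^*}(\zeta\le\sigma_L)\le e^{-c\ell}$. Write
$$\mu_s(\theta)=\tanh\eta_\theta(x_s),\qquad\xi_s=X_s-\mu_s(\theta^*),$$
$$E_s(\theta)=\nabla^2g(x_s,\theta)-H(\theta),\qquad D_t(\theta)=\sum_{s\le t}|x_s-\theta|^2.$$
For some $c_1>0$ and all $\theta\in U$,
$$-\mu_s(\theta)\ge c_1|x_s-\theta|^2-\varepsilon,\qquad\|E_s(\theta)\|\le C|x_s-\theta|,$$
$$|\mu_s(\theta^*)-\mu_s(\theta)|\le C\kappa^2\big(|x_s-\theta|+|x_s-\theta^*|\big).$$

Outside an event of probability $e^{-c\ell}$, the following hold for all $t\le\sigma_L$.

- (a) $t\le16\bar B_t^2\ell\le\varepsilon^{-2}$.
- (b) $\sum_{s\le t}\xi_s\le\sqrt{2t\ell}$.
- (c) $\big\|\sum_{s\le t}\xi_sE_s(\theta)\big\|\le\frac{c_1}4D_t(\theta)+C\ell$ for all $\theta\in U$.

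Statement (a) is Lemma 1(i), applied to every level up to $L$. Statement (b) is Azuma's inequality with a union bound over $t$.

For (c), let $a_s$ be predictable and $\lambda>0$. Then $\exp(\lambda\sum a_s\xi_s-\frac{\lambda^2}2\sum a_s^2)$ is a supermartingale. With probability at least $1-e^{-\ell}$, therefore, $\sum a_s\xi_s\le\frac\lambda2\sum a_s^2+\ell/\lambda$ at all times. Apply this with a small constant $\lambda$ to each entry of $\pm E_s(\theta)$, for $\theta$ in an $\varepsilon^2$-net of $U$. By (a), passing from the net to $U$ changes both sides of (c) by $O(1)$.

On this event,
$$c_1D_t(\theta^*)\le\varepsilon t+B-B_t+\sum_{s\le t}\xi_s\le C\bar B_t\ell.$$
Differentiating the log-likelihood and dropping a positive semidefinite term gives
$$-\nabla^2\log\Lambda_t(\theta)\succeq\big(\kappa^{-1}+\kappa(\bar B_t-B)\big)\mathrm{Id}+\sum_{s\le t}\big(X_s-\mu_s(\theta)\big)\big(H(\theta)+E_s(\theta)\big).$$
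The sum equals
$$\Big(B_t-B-\sum_s\mu_s(\theta)\Big)H(\theta)+\sum_s\xi_sE_s(\theta)+\sum_s\big(\mu_s(\theta^*)-\mu_s(\theta)\big)E_s(\theta).$$
On $U$ we have $\frac12\mathrm{Id}\preceq H\preceq2\,\mathrm{Id}$. So the smallest eigenvalue of the difference of the two sides of (10) is at least
$$\kappa^{-1}+\kappa\bar B_t+\frac{c_1}4D_t(\theta)-2\varepsilon t-C\ell-C\kappa^2\big(D_t(\theta)+D_t(\theta^*)\big).$$
Since $\varepsilon\bar B_t\le\kappa^2$, this is at least $\kappa^{-1}+\kappa\bar B_t-C\ell(1+\kappa^2\bar B_t)$. That is positive, because $\kappa\ell\to0$. Hence $\zeta>\sigma_L$ on the event.

### E.2 A Supermartingale

Let $f(w)=w-\varepsilon w^2$ and $N_t=\|\Lambda_t\|_{L^q(\nu)}$. Fix $t<\sigma_L\wedge\zeta$ and put $W=B_t$. Let $p$ be the probability measure proportional to $\Lambda_t^q\nu$. Let $\mu(\theta)$ be the mean of the next arm, and let $\bar\mu=\mathbb E_p\mu$.

Before any appended observation, the conditional $P_{\theta_0}$-expectation of $f(B_{t+1})N_{t+1}/N_t$ is
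$$\sum_{X=\pm1}f(W+X)\big(\mathbb E_pP_\theta(X)^q\big)^{1/q}.$$
On $U$, each probability $P_\theta(X)$ varies by a factor $1+o(1)$. A second-order expansion of the power mean bounds this sum by
$$f(W)+\bar\mu(1-2\varepsilon W)-\varepsilon+(1+o(1))(W+1)\frac{q-1}2\,\frac{\mathrm{Var}_p(\mu)}{1-\bar\mu^2}.\tag{11}$$

We have $\nabla\mu=-(1-\mu^2)\nabla g$ and $\sinh(2g)/\cosh^2g=2\tanh g$. So (8), (10) and the definition of $\rho$ give
$$\frac{\mathrm{Var}_p(\mu)}{1-\bar\mu^2}\le(1+o(1))\frac{2\rho(\theta_0)\,\mathbb E_p\tanh g}{q(W+1)}.$$
Also $\bar\mu\le\varepsilon-\mathbb E_p\tanh g$ and $\varepsilon W=o(1)$. Since $\rho(\theta_0)(q-1)/q=\rho(\theta_0)/\rho'<1$, the expression (11) is at most $f(W)$ for small $\varepsilon$.

Suppose now that an observation is appended, so that $B_{t+1}=W+1$ is a new maximum. Let $p'$ be the version of $p$ updated by the last reward. Then $p'\le2p$. With $\bar\theta=\mathbb E_p\theta$, (8) gives $\mathbb E_{p'}|\theta-\bar\theta|^2\le C/(W+1)$.

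Let $\phi_\theta$ be the density of $\mathcal N(\theta,\kappa^{-1}\mathrm{Id})$. The observation multiplies the norm, in expectation, by
$$\int\big(\mathbb E_{p'}\phi_\theta(y)^q\big)^{1/q}dy\le\Big(\mathbb E_{p'}e^{q(q-1)\kappa|\theta-\bar\theta|^2/2}\Big)^{1/q}\le1+\frac{C\kappa}{W+1}.$$
The first step is Jensen's inequality under $\phi_{\bar\theta}$. It follows that
$$f(B_t)N_t\prod_{w=B+1}^{\bar B_t}\Big(1+\frac{C\kappa}w\Big)^{-1},$$
stopped at $\sigma_L\wedge\zeta$, is a nonnegative $P_{\theta_0}$-supermartingale. Since $\kappa\log L\to0$ and $f(L)\sim L$,
$$\mathbb E_{\theta_0}[N_{\sigma_L};\ \mathcal E_L,\ \sigma_L<\zeta]\le\frac{2B}L.\tag{12}$$

### E.3 Conclusion

On the event in (12), property (10) holds with budget $L$. By (8) and Chebyshev's inequality, half of the mass of $\Lambda_{\sigma_L}\nu$ lies in a ball of radius $CL^{-1/2}$. This ball has $\nu$-measure at most $C(\kappa^4L)^{-n/2}$. Hölder's inequality gives
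$$\int\Lambda_{\sigma_L}\,d\nu\le C(\kappa^4L)^{-n/(2\rho')}N_{\sigma_L}.$$
On $U$, the likelihood ratio is at most $2\Lambda_{\sigma_L}$. Together with (12) and Section E.1, this proves (9). ∎

## Appendix F. Proof of Theorem 7(ii)

It suffices to prove the bound in a neighbourhood of each $\theta_0\in\Theta$. Indeed, finitely many such neighbourhoods cover $\Theta$, and choosing one at random costs a constant factor.

Normalize $H(\theta_0)=\mathrm{Id}$. Since $\rho(\theta_0)>1$, some *test arm* $x_0$ satisfies $|\nabla g|^2>\sinh 2g$ at $(x_0,\theta_0)$. At this point, set
$$c_0=\tanh g,\qquad s^2=1-c_0^2,\qquad u=-s^2\nabla g,\qquad\iota=|u|^2/s^2.$$
Then $\iota>2c_0$. Choose $\beta\in(0,1/10)$ with
$$(1-\beta)\iota>(1+\beta)c_0+(1+\beta)^4\iota/2.\tag{13}$$
Fix an integer $\Gamma\ge4/\beta$. Next choose, in this order, a small $\kappa>0$, a small $r>0$ and a large integer $w_0$. None of them depends on $\varepsilon$. Put $w_j=\Gamma^jw_0$.

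We consider true parameters with $|\theta-\theta_0|\le r$. Let $U\subset\mathcal X$ be the ball of radius $2r$ around $\theta_0$. For small $r$,
$$g(x,\theta)\le(1+\beta/2)|x-\theta|^2/2\quad\text{for }x\in U.$$
For $x\in U$, let $m(x)=\tanh(\varepsilon-g(x_0,x))$. This is the mean that the test arm would have if the parameter were $x$. By cutting off its nonlinear part, extend $m$ smoothly to $\mathbb R^n$ so that $\nabla m=u+O(r+\varepsilon)$ everywhere.

**The policy.** Draw $x$ uniformly from $U$. In phase $j=0,1,\dots$, play $x$ until the budget reaches $w=w_j$. If $w\ge1/\varepsilon$, keep $x$ forever. Otherwise, pull the test arm $N=\lfloor\kappa w\rfloor$ times, and let $S$ be the sum of these rewards. Then replace $x$ by the Fisher-scoring update
$$\Psi_S(x)=x+\frac{S-Nm(x)}{s^2w}\,u,$$
or by $\theta_0$ if this point is outside $U$. The test cannot cause ruin, and it leaves a budget below $w_{j+1}$.

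**The invariant.** We show that there is $\delta_1>0$ with the following property. On the event that phase $j$ reaches $w_j$, the law of $x$ dominates the density
$$a_j\Big(1-\frac{1+\beta}2w_j|x-\theta|^2\Big)_+,\qquad a_j=a_0\Big(\frac{1+\delta_1}\Gamma\Big)^j,\tag{14}$$
where $a_0>0$ does not depend on $\varepsilon$ or $\theta$. For large $w_0$, this density is supported in $U$.

By (1) and the inequality $z/(e^z-1)\ge1-z/2$, an arm with $\eta\ge-g$ leads from budget $W$ to $w'>W$ with probability at least
$$\frac W{w'}(1-gw')_+.\tag{15}$$
This proves (14) for $j=0$.

Assume (14) for some $j$ with $w=w_j<1/\varepsilon$. For each value of $S$, the map $\Psi_S-\mathrm{Id}$ is $2\kappa\iota$-Lipschitz. So $\Psi_S$ is a diffeomorphism of $\mathbb R^n$ with a $(1+\beta)$-Lipschitz inverse. Its Jacobian determinant is
$$1-\frac{N\langle u,\nabla m(x)\rangle}{s^2w}\in\big(0,\ 1-(1-\beta)\kappa\iota\big].$$
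The sum $S$ is independent of $x$. Hence the law of $y=\Psi_S(x)$, weighted by the budget ratio $1+S/w$, dominates the density
$$a_j\big(1+(1-\beta)\kappa\iota\big)\,\mathbb E\big[(1+S/w)Q\big],\qquad Q=\Big(1-\frac{(1+\beta)^3}2w|y-\Psi_S(\theta)|^2\Big)_+.$$

The variable $\xi=S-Nm(\theta)$ is centred, with variance at most $(1+\beta)\kappa s^2w$. Since $\Psi_S(\theta)=\theta+\xi u/(s^2w)$,
$$\mathbb E|y-\Psi_S(\theta)|^2\le|y-\theta|^2+\frac{(1+\beta)\kappa\iota}w.$$
Using $0\le Q\le1$ and $m(\theta)\ge-(1+\beta)c_0$, we obtain
$$\mathbb E\big[(1+S/w)Q\big]\ge1-(1+\beta)\kappa c_0-\frac{(1+\beta)^4\kappa\iota}2-\frac1{\sqrt w}-\frac{(1+\beta)^3}2w|y-\theta|^2.$$
By (13), for small $\kappa$ and large $w_0$, the weighted density is therefore at least
$$(1+\delta_1)\,a_j\big(1-w|y-\theta|^2\big)_+$$
for a constant $\delta_1>0$.

Now apply (15) with $W=w+S$ and $w'=\Gamma w$. The density at level $w_{j+1}$ is at least
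$$a_{j+1}\Big(1-\Big(\frac1\Gamma+\frac{1+\beta/2}2\Big)w_{j+1}|y-\theta|^2\Big)_+.$$
Since $1/\Gamma\le\beta/4$, this proves (14) for $j+1$.

**The rate.** Let $j$ be the first index with $w_j\ge1/\varepsilon$. By (14), the policy reaches $w_j$ with $|x-\theta|^2\le1/(2w_j)$ with probability at least $c\,a_jw_j^{-n/2}$. Such an arm has $\eta\ge\varepsilon/2$, and it survives from $w_j$ with probability at least $1-e^{-1}$. The rate is thus at least
$$c\,(1+\delta_1)^j\varepsilon^{2+n/2}\ \ge\ c'\varepsilon^{2+n/2-\delta_2},\qquad\delta_2=\frac{\log(1+\delta_1)}{\log\Gamma}>0.$$
Any $\delta$ below the smallest value of $\delta_2$ over the finite cover proves the theorem. ∎
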